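# A Two-Inequality Convergence Proof for Spectral Anchor Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral anchor correction adapts language models over slow networks by passing cheap masked gradients through a filter built from delayed unmasked ones. Ramasinghe et al. (2026) prove a nonconvex convergence bound for this update. We give a shorter proof of their theorem with the same constants. Written in terms of the noise-free update, smoothness bounds an inner product and signal preservation bounds a squared distance. Adding the two bounds cancels the inner product, and averaging over time finishes the proof. No supporting lemma, variance estimate or step-size condition is needed.

## 1 Introduction

Adapting a large model over Internet-grade links requires heavy compression of the activations exchanged between workers. Ramasinghe et al. (2026) mask most of these activations and correct the resulting gradients with a spectral filter, which a slower unmasked circuit supplies. Their main theorem bounds the average squared gradient norm along the corrected trajectory.

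The theorem is stated under six assumptions and a step-size restriction. Its proof splits the update into signal, bias and noise. It then eliminates a cross term, estimates the absolute value of the bias term by Young's inequality, and substitutes the pieces back into a descent inequality.

Our key observation is that the update can be kept whole. Let $g$ be the true gradient and $v$ the direction the optimizer would take without mask noise. The hypotheses directly bound both terms on the left of
$$
2\langle g,v\rangle+\|g-v\|^2=\|g\|^2+\|v\|^2, \tag{1}
$$
and the theorem asks for a bound on the first term on the right. Our contributions are the following:

- We prove the full theorem by adding two inequalities, each of which restates hypotheses. The only further estimates are $\|v\|^2\ge0$ and $F\ge F^\star$.
- The statement we prove is slightly stronger. It holds for every step size, needs no variance bounds, and omits two of the three terms in the stated noise floor.
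- When the unfiltered gradient has positive weight in the blend, the first inequality and positivity of the filter give a bound with no staleness term.

## 2 Related Works

**Biased stochastic gradients.** Telescoping the smoothness inequality is the standard route to nonconvex SGD bounds (Ghadimi and Lan, 2013). The closest argument to ours is Lemma 2 of Ajalloeian and Stich (2020), and the use of (1) comes from there. They bound the bias pointwise, split the second moment of the update into mean and variance, and restrict the step size in order to complete a square. Those last two steps give a variance-dependent bound, but the present theorem does not need them.

Demidovich et al. (2023) convert a bias bound into an inner-product condition, within a general framework for biased estimators. Surendran et al. (2024) assume such a condition in expectation, and observe that bounded stochastic gradients make step-size restrictions unnecessary.

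**Preconditioned stochastic gradients.** Convergence along directions uniformly aligned with the gradient is classical (Bertsekas and Tsitsiklis, 2000). Staib et al. (2019, Theorem 4.2) give a rate in terms of the smallest eigenvalue of a preconditioner. Our Corollary 1 applies that idea to the spectral blend. None of the results in this section is invoked in our proofs.

## 3 Methodology

At weights $w_t$, the optimizer receives a masked version $g_t^{\mathrm{mask}}$ of the gradient $g_t=\nabla F(w_t)$. Given the spectral filter $\mathcal P_t$ and a blend coefficient $\alpha\in[0,1]$, it sets
$$
u_t=\alpha\,g_t^{\mathrm{mask}}+(1-\alpha)\,\mathcal P_t\,g_t^{\mathrm{mask}},
\qquad w_{t+1}=w_t-\eta u_t. \tag{2}
$$

**One auxiliary vector.** We work with the same blend applied to the true gradient,
$$
v_t=\alpha\,g_t+(1-\alpha)\,\mathcal P_t\,g_t. \tag{3}
$$
This is the conditional mean of $u_t$, so smoothness controls $\langle g_t,v_t\rangle$ in expectation. Also, $g_t-v_t=(1-\alpha)(I-\mathcal P_t)g_t$ is a multiple of the residual that signal preservation controls. These are the two inputs to (1).

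## 4 Convergence Analysis

Let $L$ be the smoothness constant of $F$, let $F^\star$ be a lower bound on $F$, and let $G^2$ bound $\mathbb E\|u_t\|^2$. Write $\kappa$ and $\delta$ for the relative and absolute signal loss of the filter, and put $\mu_\alpha=1-(1-\alpha)^2\kappa$.

**Theorem 1 (Informal; full version in Appendix A).** *If the mask noise is conditionally centered, then for every step size $\eta>0$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2
\le\frac{2(F(w_0)-F^\star)}{\mu_\alpha\eta T}
+\frac{(1-\alpha)^2\delta+L\eta G^2}{\mu_\alpha}.
$$

The bound of Ramasinghe et al. has a three-term floor $\Sigma^2_{\alpha,\Delta}\ge(1-\alpha)^2\delta$ in place of $(1-\alpha)^2\delta$, so it follows at once.

Their proof, that of Ajalloeian and Stich, and ours all use smoothness, one conditional expectation and a telescoping sum. Ours adds only (1). The table lists the steps it removes.

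| Step | Ramasinghe et al. | Ajalloeian and Stich | This paper |
|---|---|---|---|
| Track bias and noise vectors separately | yes | yes | no |
| Bound the absolute value of a bias term | yes | no | no |
| Split the second moment into mean and variance | no | yes | no |
| Account for noise variance | yes | yes | no |
| Restrict the step size | assumed | used | no |

## 5 Conclusion

The convergence theorem for spectral anchor correction is the sum of a smoothness inequality and the signal-preservation assumption, averaged over time. In this form it is also clear that mask noise need enter the bound only through $L\eta G^2$.

## Limitations

The gain is economy of argument, and the algebra itself is classical. Discarding $\|v_t\|^2$ loses the same amount as the one-sided Young inequality behind the original proof. That proof also yields Theorem 1 once its unused hypotheses and surplus terms are removed. Like the original theorem, ours concerns the update (2) rather than AdamW, and it assumes that masked gradients are unbiased.

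## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

S. Ramasinghe, S. Siriwardhana, T. Ajanthan, H. Mohaghegh Dolatabadi, C. P. Hewa Koneputugodage, G. Avraham, V. Shevchenko, J. Snewin, K. Pajak, H. Xi, and A. Long. Communication-efficient LLM adaptation over decentralized GPU meshes. arXiv:2609.14339, 2026.

M. Staib, S. J. Reddi, S. Kale, S. Kumar, and S. Sra. Escaping saddle points with adaptive gradient methods. arXiv:1901.09149, 2019.

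S. Surendran, A. Fermanian, A. Godichon-Baggioni, and S. Le Corff. Non-asymptotic analysis of biased adaptive stochastic approximation. arXiv:2402.02857, 2024.

## Appendix A: Convergence Analysis from Two Inequalities

### A.1 Setup

The weights lie in a finite-dimensional Euclidean space, with the Frobenius inner product on matrix blocks. They start at a fixed $w_0$ and follow (2). On a block whose anchor momentum has singular value decomposition $U_t\,\mathrm{diag}(s_i)\,V_t^\top$, the filter is
$$
\mathcal P_tX=U_tD_tU_t^\top X\,V_tD_tV_t^\top,
\qquad D_t=\mathrm{diag}\Big(\frac{s_i}{s_i+\lambda_p}\Big),\quad\lambda_p>0.
$$
On any uncorrected block it is the identity. The map $\mathcal P_t$ is linear. It is uniformly bounded because all entries of $U_t$, $D_t$ and $V_t$ lie in $[-1,1]$.

Let $\mathcal F_t$ be the history before the mask of step $t$ is drawn. As in Ramasinghe et al., the momentum averages anchor gradients that have already arrived, so $w_t$ and $\mathcal P_t$ are $\mathcal F_t$-measurable.

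### A.2 Assumptions

We keep the original numbering and abbreviate $\delta^{\mathrm{stale}}_\Delta$ to $\delta$. Each condition is required for all $t$.

1. **Smoothness.** $\nabla F$ is $L$-Lipschitz and $F\ge F^\star$.
2. **Masked-gradient noise.** $g_t^{\mathrm{mask}}=g_t+\varepsilon_t$, where (a) $\mathbb E[\varepsilon_t\mid\mathcal F_t]=0$ and (b) $\mathbb E[\|\varepsilon_t\|^2\mid\mathcal F_t]\le\sigma_m^2$.
3. **Delayed anchor gradients.** Each anchor gradient is unbiased at an iterate at most $\Delta$ steps old, with variance at most $\sigma_a^2$.
4. **Bounded update.** $\mathbb E\|u_t\|^2\le G^2$.
5. **Signal preservation.** $\mathbb E\|(I-\mathcal P_t)g_t\|^2\le\kappa\,\mathbb E\|g_t\|^2+\delta$, with $\kappa\in[0,1)$ and $\delta\ge0$.
6. **Noise contraction.** $\mathbb E\|\mathcal P_t\varepsilon_t\|^2\le\rho\sigma_m^2$, with $\rho\in[0,1]$.

We use Assumption 1 in its usual integrated form,
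$$
F(x+h)-F(x)=\int_0^1\langle\nabla F(x+sh),h\rangle\,ds
\le\langle\nabla F(x),h\rangle+\frac L2\|h\|^2. \tag{4}
$$
All expectations below are finite: Assumption 4 makes each $w_t$ square integrable, while $\nabla F$ grows at most linearly and $F$ at most quadratically.

### A.3 Main result

**Theorem 2.** *Under Assumptions 1, 2(a), 4 and 5, for every $\alpha\in[0,1]$, $\eta>0$ and $T\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2
\le\frac{2(F(w_0)-F^\star)}{\mu_\alpha\eta T}
+\frac{(1-\alpha)^2\delta+L\eta G^2}{\mu_\alpha}, \tag{5}
$$
*where $\mu_\alpha=1-(1-\alpha)^2\kappa>0$.*

**Reading the bound.** Theorem 2 of Ramasinghe et al. requires Assumptions 1–6 and $\eta\le1/L$. It asserts (5) with $(1-\alpha)^2\delta$ enlarged to
$$
\Sigma^2_{\alpha,\Delta}=2\alpha^2\sigma_m^2+2(1-\alpha)^2\rho\sigma_m^2+(1-\alpha)^2\delta.
$$
Our statement therefore contains theirs over the whole parameter range, including $\alpha=0$.

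### A.4 Proof of Theorem 2

The filter is linear and $\mathcal F_t$-measurable, so Assumption 2(a) gives $\mathbb E[u_t\mid\mathcal F_t]=v_t$, with $v_t$ as in (3). Since $g_t$ is also $\mathcal F_t$-measurable, $\mathbb E\langle g_t,u_t\rangle=\mathbb E\langle g_t,v_t\rangle$. Thus (4) at $x=w_t$, $h=-\eta u_t$, together with Assumption 4, gives
$$
2\,\mathbb E\langle g_t,v_t\rangle\le\frac2\eta\,\mathbb E\big[F(w_t)-F(w_{t+1})\big]+L\eta G^2. \tag{6}
$$
Assumption 5, multiplied by $(1-\alpha)^2$, reads
$$
\mathbb E\|g_t-v_t\|^2\le(1-\mu_\alpha)\,\mathbb E\|g_t\|^2+(1-\alpha)^2\delta. \tag{7}
$$
The two left sides sum to $\mathbb E\|g_t\|^2+\mathbb E\|v_t\|^2\ge\mathbb E\|g_t\|^2$. Hence
$$
\mu_\alpha\,\mathbb E\|g_t\|^2\le\frac2\eta\,\mathbb E\big[F(w_t)-F(w_{t+1})\big]+(1-\alpha)^2\delta+L\eta G^2.
$$
Average over $t=0,\dots,T-1$, use $F(w_T)\ge F^\star$, and divide by $\mu_\alpha$. ∎

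### A.5 Discussion

The proof applies to any bounded, linear, $\mathcal F_t$-measurable filter. The spectral filter is also positive semidefinite, and for $\alpha>0$ this can replace (7).

**Corollary 1.** *Under Assumptions 1, 2(a) and 4, for every $\alpha\in(0,1]$, $\eta>0$ and $T\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2
\le\frac{F(w_0)-F^\star}{\alpha\eta T}+\frac{L\eta G^2}{2\alpha}.
$$

*Proof.* On each corrected block,
$$
\langle X,\mathcal P_tX\rangle=\big\|D_t^{1/2}U_t^\top XV_tD_t^{1/2}\big\|^2\ge0.
$$
Therefore $\langle g_t,v_t\rangle\ge\alpha\|g_t\|^2$. Insert this into (6), whose derivation did not use Assumption 5, and average over $t$. ∎

For $\alpha\ge1/2$ we have $2\alpha\ge\mu_\alpha$, so this bound already implies (5). In that range the conclusion of the original theorem holds however stale or noisy the anchor gradients are.
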